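\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{^{\mathbb{T}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nh}{\widehat{\mathcal{N}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\Gh}{\widehat{G}}
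\newcommand{\Hh}{\widehat{H}}
\newcommand{\Hn}{H^{\rm n}}
\newcommand{\Hs}{H^{\rm s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Normal cones to the subdifferential graph of the nuclear norm\\
for operators and in noncommutative $L^1$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pan computed the regular and limiting normal cones to the graph of the
subdifferential of the nuclear norm of real matrices. We compute both cones, at every
point of the graph, for nuclear operators between separable Hilbert spaces and, more
generally, for the predual of any real or complex von Neumann algebra on a separable
Hilbert space. The nonconvex condition in the matrix formula survives exactly in the
type I factor summands where the subgradient has essential norm less than one.
Elsewhere it disappears, even if strict complementarity fails in only one direction.
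\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{H}_1$ and $\mathbb{H}_2$ be separable real Hilbert spaces, and let $\bX$ be
the space of nuclear operators from $\mathbb{H}_2$ to $\mathbb{H}_1$ with the nuclear norm
$\|\cdot\|_*$. Under the trace pairing, its dual is the space $\bY$ of bounded operators,
with the operator norm $\|\cdot\|$ and closed unit ball $\bB$. We are concerned with the
constraint in the problem
\begin{equation}\label{prob}
 \min_{w}\big\{f(w):\ (\Phi(w),\Psi(w))\in\Gamma\big\},
\end{equation}
where $\Phi$ and $\Psi$ map a Banach space into $\bX$ and $\bY$, and
\begin{equation}\label{Gamma}
 \Gamma:={\rm gph}\,\partial\|\cdot\|_*=\big\{(X,Y)\in\bX\times\bB\ |\ \ip{X}{Y}=\|X\|_*\big\}.
\end{equation}
Strong stationarity and M-stationarity for \eqref{prob} are expressed through the regular
and limiting normal cones to $\Gamma$. The limiting cone also determines the generalized
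Hessian of $\|\cdot\|_*$.

\medskip

For real matrices, Liu and Pan \cite[Theorems 3.1 and 3.2]{LP16} found both cones, following
the results of Ding, Sun and Ye \cite{DSY14} and of Wu, Zhang and Zhang \cite{WZZ14} on
semidefinite complementarity. Their limiting formula consists of linear equations and a
nonconvex condition on the block $\beta$ where strict complementarity fails. These formulas
have since been used for rank regularized problems \cite{LP19} and in augmented Lagrangian
methods \cite{HPD26}, and generalized Jacobians and second subderivatives have been computed
for more general spectral functions \cite{DSST20,DSW26}. All of these results are finite
dimensional. In infinite dimensions, the closest work known to us treats spaces of functions.
Mehlitz and Wachsmuth \cite{MW18} showed that oscillations convexify the limiting normal cone,
up to closure, for pointwise defined sets in reflexive Lebesgue spaces over nonatomic measures.
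Harder and Wachsmuth \cite{HW18} studied complementarity in Sobolev spaces. We know of no
formula for operators, although nuclear operators are the natural unknowns in the estimation of
covariance operators and quantum states.

\medskip

In this paper we remove the restriction on the dimension. For nuclear operators the answer is
as follows. Every limiting normal $(G,H)\in\bY\times\bY^*$ at $(X,Y)$ satisfies
\begin{equation}\label{intro-eq}
 XY\T G+GY\T X+H=YH\T Y,
\end{equation}
and the singular part of $H$ attains its norm at $Y$. If the essential norm of $Y$ is less
than one, exactly one more condition is needed, namely that of Liu and Pan on the finite block
$\beta$. If it equals one, as it does whenever $X$ has infinite rank, \emph{there is no further
condition}. The matrix formula is then false even for a $1\times1$ block $\beta$, whereas its
coordinatewise condition persists in the sequence space $\ell^1$ (Example \ref{example}).
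Theorem \ref{limiting} gives the cone for a general von Neumann algebra, and
Theorem \ref{regular} does the same for the regular normal cone.

\medskip

The proof in \cite{LP16} uses the Euclidean projection onto $\bB$, a singular value decomposition
of $X+Y$ and the compactness of the orthogonal group. None of these is available here, and
$\bX\times\bY$ is in general not an Asplund space. We use instead the vector fields
$Y\mapsto B-YB\T Y$, which generate the classical M\"obius transformations of the operator ball
(see Harris \cite{Harris74}), together with an averaging argument. The nonconvex condition is
removed by two constructions. One adapts the oscillation idea of \cite{MW18}. The other copies
the block $\beta$ into a subspace that escapes to infinity.

\medskip

We now fix the general setting. Throughout, $\M$ is a real von Neumann algebra, that is, a unital
algebra of bounded operators on a separable real Hilbert space, closed under the adjoint
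$A\mapsto A\T$ and in the weak operator topology. Its dual $\M^*$ carries the dual norm $\|\cdot\|_*$.
The predual $\M_*\subseteq\M^*$ consists of the functionals $B\mapsto{\rm tr}(W\T B)$ with $W$ nuclear.
For $\xi\in\M^*$ and $A_1,A_2\in\M$ we put
\[
 \ip{A_1\xi A_2}{B}:=\ip{\xi}{A_1\T BA_2\T},\qquad \ip{\xi\T}{B}:=\ip{\xi}{B\T},
\]
so that functionals obey the usual rules of matrix algebra. Projections are always orthogonal.
We fix projections $p,q\in\M$, set
\[
 \bX:=p\M_*q,\qquad \bY:=p\M q=\bX^*,\qquad \bY^*=p\M^*q,
\]
and define $\Gamma$ by \eqref{Gamma}. The algebra $\mathcal{B}(\mathbb{H}_1\oplus\mathbb{H}_2)$ of all
bounded operators gives the spaces considered above. The algebra
$L^\infty(\Omega;\mathbb{R}^{(m+n)\times(m+n)})$ gives $\bX=L^1(\Omega;\mathbb{R}^{m\times n})$ with the
norm $\int_\Omega\|X(\omega)\|_*d\omega$. Complex von Neumann algebras of any type are included by
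taking real parts of inner products and functionals.

We write $\cS(A):=(A+A\T)/2$ for operators and functionals. For a projection $b$, the symmetric
elements of $b\M b$ and $b\M_*b$ form the spaces $\bS(b)$ and $\bS_*(b)$. For a functional,
$\rho\succeq0$ means that $\rho$ is symmetric and nonnegative on positive semidefinite operators;
then $\|\rho\|_*=\ip{\rho}{I}$. Products of spaces carry the sum of the norms when distances are measured.
The tangent and normal cones of convex analysis to $\bB$ are $\cT_\bB(Y)$ and
$\N_\bB(Y)=\{\xi\in\bY^*\,|\,\ip{\xi}{Y}=\|\xi\|_*\}$. As in \cite[Definition 1.1]{Mordu06},
$(G,H)\in\bY\times\bY^*$ is an $\varepsilon$-normal to $\Gamma$ at $(X,Y)$ if
\[
 \limsup_{\Gamma\ni(X',Y')\to(X,Y)}\frac{\ip{X'-X}{G}+\ip{H}{Y'-Y}}{\|X'-X\|_*+\|Y'-Y\|}\le\varepsilon .
\]
The $0$-normals form the regular normal cone $\Nh_\Gamma(X,Y)$, which is convex and norm closed.
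The limiting normal cone $\N_\Gamma(X,Y)$ consists of the weak$^*$ limits of sequences of
$\varepsilon_k$-normals, with $\varepsilon_k\to0$, at points of $\Gamma$ converging to $(X,Y)$ in norm.

\section{Preliminaries}\label{sec2}

We begin with the standard facts about operator algebras that will be needed.

\begin{lemma}\label{facts}
\begin{itemize}
\item[(a)] Each $K\succeq0$ in $\M_*$ has a support, namely a projection $e\in\M$ such that $K=eKe$ and
$\ip{K}{A\T A}=0$ implies $Ae=0$. Every projection in $\M$ is such a support. Let $\xi\in\M_*$. If
$A_k\to0$ strongly, then $A_k\xi$ and $\xi A_k\T$ tend to $0$ in norm. If $A_k\to0$ weak$^*$, they tend
to $0$ weak$^*$ in $\M^*$.
\item[(b)] There is a linear decomposition $\xi=\xi^{\rm n}+\xi^{\rm s}$ of each $\xi\in\M^*$ into a part
$\xi^{\rm n}\in\M_*$ and a singular part $\xi^{\rm s}$. It commutes with multiplications and the adjoint,
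and $\|\xi\|_*=\|\xi^{\rm n}\|_*+\|\xi^{\rm s}\|_*$. If a sequence $\xi_k$ converges weak$^*$ to $\xi$,
then $\xi_k^{\rm s}\to\xi^{\rm s}$ weak$^*$.
\item[(c)] Given singular $\xi_1,\xi_2$ and a projection $a\in\M$, there are projections $a_j\in\M$
increasing strongly to $a$ with $\xi_1a_j=\xi_2a_j=0$.
\item[(d)] There is a finite or countable decomposition $I=z_0+z_1+z_2+\cdots$ into central projections
with the following properties. The algebra $\M z_0$, which may be zero, has no minimal projection.
For $i\ge1$, $\M z_i$ is isomorphic to $\mathcal{B}(\mathbb{K}_i)$ for a real, complex or quaternionic
Hilbert space $\mathbb{K}_i$.
\end{itemize}
\end{lemma}
\begin{proof}
For complex algebras, see \cite[Sections III.2, III.3 and III.5]{Takesaki} for (a) and (b); the last
assertion of (b) is due to Akemann \cite{Akemann67}. The real case follows by passing to $\M+{\rm i}\M$.
Indeed, a real functional extends isometrically to a functional that commutes with conjugation, and
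supports and singular parts inherit this symmetry by uniqueness.

For (c), write the extensions of $\xi_1,\xi_2$ as combinations of positive singular functionals, and
let $\omega$ be the sum of these functionals and their conjugates. By \cite[Theorem III.3.8]{Takesaki},
every nonzero projection $e_0\in\M$ dominates a nonzero projection $e\in\M+{\rm i}\M$ with $\omega(e)=0$.
The spectral projection of $e+\bar e$ for $[1/2,2]$ is then a nonzero $\omega$-null projection of $\M$
below $e_0$. Hence a maximal orthogonal family of such projections below $a$ has sum $a$. The family is
countable, and its partial sums have the required property by the Cauchy--Schwarz inequality.

Part (d) is the usual splitting into diffuse and atomic parts; see \cite{Li03} for real algebras.
If $e$ is a minimal projection, then $e\M e$ is a real Banach division algebra, and a maximal orthogonal
family of projections equivalent to $e$ provides matrix units for the summand containing $e$.
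\end{proof}

In a summand $\M z_i$ with $i\ge1$, rank and compactness refer to $\mathbb{K}_i$, and $\M_*z_i$ is
identified with the nuclear operators on $\mathbb{K}_i$ through the real part of the trace. Applying (c)
to minimal projections shows that $\xi b=0$ whenever $\xi$ is singular and $b$ is a projection of finite rank.

\begin{lemma}\label{lyap}
Let $K\in\bS_*(b)$ with $K\succeq0$ have support $e$. If $S\in\bS(b)$ and $\ip{KS+SK}{S}=0$, then $Se=0$.
Every $N\in\bS_*(b)$ with $(b-e)N(b-e)=0$ is a norm limit of functionals $KA+AK$ with $A\in\bS(b)$.
\end{lemma}
\begin{proof}
The first claim holds because $\ip{KS+SK}{S}=2\ip{K}{S^2}$. So any $S\in\bS(b)$ that annihilates all
$KA+AK$ equals $(b-e)S(b-e)$ and annihilates $N$. Since $\bS(b)$ is the dual of $\bS_*(b)$, the second
claim follows from the Hahn--Banach theorem.
\end{proof}

For $X\in\bX$ and $Y\in\bB$ define the linear maps
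\[
 \cJ B:=YB\T Y,\qquad \cQ B:=B-\cJ B,\qquad \cP B:=XY\T B+BY\T X .
\]
The maps $\cJ$ and $\cQ$ act on both $\bY$ and $\bY^*$, with $\ip{\cQ\xi}{B}=\ip{\xi}{\cQ B}$, and $\cP$
maps $\bY$ into $\bX$.

\begin{lemma}\label{flow}
Let $Y\in\bB$ and $B\in\bY$. Then $\pm\cQ B\in\cT_\bB(Y)$. If $(X,Y)\in\Gamma$, then $\Gamma$ contains a
smooth curve $(X_t,Y_t)$, $|t|<t_0$, through $(X,Y)$ with velocity $(\cP B,\cQ B)$ at $t=0$.
\end{lemma}
\begin{proof}
The equation $\dot Y_t=B-Y_tB\T Y_t$ has a smooth flow $\phi_t$ on a neighborhood of $\bB$ for small $|t|$.
Along a solution, $D_t:=I-Y_t\T Y_t$ satisfies $\dot D_t=-Y_t\T BD_t-D_tB\T Y_t$. Thus $D_t=E_tD_0E_t\T$,
where $\dot E_t=-Y_t\T BE_t$ and $E_0=I$. Hence $\phi_t(\bB)\subseteq\bB$ for both signs of $t$, which
proves the first claim.

Let $Y_t=\phi_t(Y)$, and solve $\dot X_t=X_tY_t\T B+BY_t\T X_t$ in $\bX$ with $X_0=X$. Then
$\ip{X_t}{\Delta_t}$ is constant for each solution of the variational equation
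$\dot\Delta_t=-\Delta_tB\T Y_t-Y_tB\T\Delta_t$. For $Y'\in\bB$ this gives
$\ip{X_t}{Y'-Y_t}=\ip{X}{\phi_{-t}'(Y_t)(Y'-Y_t)}$. The right side is nonpositive, because $Y_t$
maximizes $\ip{X}{\phi_{-t}(\cdot)}$ over the convex set $\bB$. So $(X_t,Y_t)\in\Gamma$.
\end{proof}

The next lemma is a form of the polar decomposition of functionals. Since $(X,Y)\in\Gamma$ if and only if
$Y\in\bB$ and $X\in\bX\cap\N_\bB(Y)$, it describes the graph.

\begin{lemma}\label{graph}
For $Y\in\bB$ one has $\N_\bB(Y)=\{Y\rho\ |\ \rho\in\M^*,\ \rho\succeq0,\ Y\T Y\rho=\rho\}$. Every $\xi=Y\rho$
in this cone satisfies $\rho=Y\T\xi$, $\cQ\xi=0$ and $\xi Y\T Y=\xi$.
\end{lemma}
\begin{proof}
For such a $\rho$ the three identities are immediate, and
$\ip{Y\rho}{Y}=\ip{\rho}{I}=\|\rho\|_*\ge\|Y\rho\|_*$. Conversely, let $\xi\in\N_\bB(Y)$ and $\rho:=Y\T\xi$.
Then $\ip{\rho}{I}=\|\xi\|_*\ge\|\rho\|_*$. Testing $\rho$ on $\exp(tA)$ with $A$ skew, and on $I-A$ with
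$0\preceq A\preceq I$, gives $\rho\succeq0$. By Lemma \ref{flow}, $\cQ\xi=0$. Hence $\xi=Y\rho\T=Y\rho$ and
$\rho=Y\T Y\rho$.
\end{proof}

For $(X,Y)\in\Gamma$ we use the following notation from now on:
\[
 C:=Y\T Y,\quad R:=Y\T X,\quad u:=\text{the projection onto }\ker(I-C),\quad
 \alpha:=\text{the support of }R .
\]
Thus $X=YR$, $R\succeq0$ and $\alpha\le u$. We put $\beta=\beta(X,Y):=u-\alpha$. For matrices, $\alpha$ and
$\beta$ correspond to the index sets with the same names in \cite{LP16}. Since $\cP B=YRY\T B+BR$, we have
\begin{equation}\label{commute}
 \ip{\cP B}{B'}=\ip{\cP B'}{B}\quad{\rm and}\quad \cP\cJ B=XB\T Y+YB\T X=\cJ\cP B .
\end{equation}
For $0<\delta<1$ let $u_\delta$ be the spectral projection of $C$ for $[1-\delta,1]$. For projections
$a\le u$ and $b$ define
\begin{gather*}
 \Pi_aB:=(I-YaY\T)B(I-a),\\
 \cG(b):=\{(K,L)\in\bS_*(b)\times\bS(b)\ |\ K\succeq0,\ L\preceq0,\ LK=0\}.
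\end{gather*}
We shall move inside $\Gamma$ in three further ways.

\begin{lemma}\label{moves}
Let $(X,Y)\in\Gamma$.
\begin{itemize}
\item[(a)] If $a\le u$ and $B\in\bB$, then $\big(YaRa,\,Y+\Pi_a(B-Y)\big)\in\Gamma$.
\item[(b)] Let $Y_\delta:=Yh_\delta(C)$, where $h_\delta(\lambda)=\lambda^{-1/2}$ on $[1-\delta,1]$ and
$h_\delta=1$ elsewhere. Then $Y_\delta\T Y_\delta=u_\delta+C(I-u_\delta)$, $\|Y_\delta-Y\|\le\delta$,
$Y_\delta R=X$, and $\ip{\xi}{Y_\delta-Y}=0$ for all $\xi\in\N_\bB(Y)$.
\item[(c)] If $b\le\beta$, $(K,L)\in\cG(b)$ and $\|L\|\le1$, then $(X',Y'):=(X+YK,\,Y(I+L))\in\Gamma$.
The maps $\cP',\cQ'$ at this point satisfy
\begin{equation}\label{slice}
 \cP'(YA)=Y(KA+AK),\qquad \cQ'(YA)=-Y(LA+AL+LAL)
\end{equation}
for $A\in\bS(b)$. The second identity also holds for $A\in\bS_*(b)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The operator $Ya$ is a partial isometry from $a$ to $YaY\T$, and $\Pi_aY=Y-Ya$. So
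$Y+\Pi_a(B-Y)=Ya+\Pi_aB$ is block diagonal with blocks of norm at most one. The functional $YaRa$ lies in
$\N_\bB(Y)$ by Lemma \ref{graph}, and it takes the same value at this operator as at $Y$.

(b) The first three claims follow from the functional calculus. Moreover $Y_\delta-Y=Yg(C)(I-C)$ for a
bounded Borel function $g$, and $\xi(I-C)=0$ by Lemma \ref{graph}.

(c) We have $L(R+K)=0$ and $C(R+K)=R+K$. Hence $X'=Y'(R+K)$ and $(Y')\T Y'(R+K)=R+K$, so
Lemma \ref{graph} applies. The identities \eqref{slice} follow from $Cb=b$ and $Rb=0$.
\end{proof}

\begin{lemma}\label{tangent}
For $G\in\bY$ and $F:=\cS(Y\T G)$, the following are equivalent:
\begin{itemize}
\item[(a)] $G\in\cT_\bB(Y)$;
\item[(b)] for every $\eta>0$ there is $c\ge0$ with $F\preceq\eta I+c(I-C)$;
\item[(c)] for every $\eta>0$ there is $\delta\in(0,1)$ with $u_\delta Fu_\delta\preceq\eta I$.
\end{itemize}
\end{lemma}
\begin{proof}
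Statement (a) means $\|Y+tG\|\le1+o(t)$ as $t\downarrow0$, that is, $C+2tF\preceq(1+o(t))I$. This is
equivalent to (b), because the inequality in (b) persists when $c$ is increased to $1/(2t)$. Compressing
(b) by $u_\delta$ gives (c). Assume (c), and split a vector as $v=v_1+v_2$ with $v_1=u_\delta v$. Then
\[
 \ip{v}{Fv}\le2\eta\|v_1\|^2+\big(\|F\|+\|F\|^2/\eta\big)\|v_2\|^2
 \quad{\rm and}\quad \delta\|v_2\|^2\le\ip{v}{(I-C)v},
\]
which gives (b).
\end{proof}

\section{Regular and limiting normal cones to $\Gamma$}\label{sec3}

Given $(X,Y)\in\Gamma$ and $(G,H)\in\bY\times\bY^*$, we write
\[
 \Gh:=\beta\,\cS(Y\T G)\,\beta\in\bS(\beta)\quad{\rm and}\quad \Hh:=\beta\,\cS(Y\T\Hn)\,\beta\in\bS_*(\beta).
\]
Two conditions are common to both cones:
\begin{subequations}
\begin{gather}
 XY\T G+GY\T X+H=YH\T Y,\label{lin}\\
 \ip{\Hs}{Y}=\|\Hs\|_* .\label{sing}
\end{gather}
\end{subequations}
They say that $\cP G+\cQ H=0$ and $\Hs\in\N_\bB(Y)$. By Lemma \ref{graph} they imply $\cP G+\cQ\Hn=0$.

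\subsection{Regular normal cone}

Three lemmas prepare the formula. The first gives necessary conditions for $\varepsilon$-normals, and the
second lists some elementary regular normals. The third reduces a solution of \eqref{lin} to the block $\beta$.

\begin{lemma}\label{eps}
Let $(G,H)$ be an $\varepsilon$-normal to $\Gamma$ at $(X,Y)$. Then
$\|\cP G+\cQ H\|_*\le2\varepsilon(1+\|X\|_*)$, and $\|\xi\|_*\le\ip{\xi}{Y}+2\varepsilon$ both for $\xi=\Hs$
and for $\xi=\Pi_\alpha\Hn$.
\end{lemma}
\begin{proof}
The curves of Lemma \ref{flow} give $\ip{\cP B}{G}+\ip{H}{\cQ B}\le\varepsilon(\|\cP B\|_*+\|\cQ B\|)$ for all
$B\in\bY$. With \eqref{commute}, this proves the first estimate.

Apply Lemma \ref{facts}(c) to $\Hs$ and $(\Hs)\T Y$. It gives projections $a_j\uparrow\alpha$ with
$\Pi_{a_j}\Hs=\Hs$. By Lemma \ref{facts}(a), $X_j:=Ya_jRa_j\to X$ and $\Pi_{a_j}\Hn\to\Pi_\alpha\Hn$ in norm.
Let $B\in\bB$ and $\varepsilon'>\varepsilon$. By Lemma \ref{moves}(a), $(X_j,Y+t\Pi_{a_j}(B-Y))\in\Gamma$ for
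$0<t\le1$. Hence, for a fixed small $t$ and all large $j$,
\[
 \ip{X_j-X}{G}+t\ip{\Hs+\Pi_{a_j}\Hn}{B-Y}\le\varepsilon'\big(\|X_j-X\|_*+2t\big).
\]
Letting $j\to\infty$ and $\varepsilon'\downarrow\varepsilon$, and maximizing over $B$, we get
$\|\xi\|_*-\ip{\xi}{Y}\le2\varepsilon$ for $\xi=\Hs+\Pi_\alpha\Hn$. By Lemma \ref{facts}(b), the left side is
the sum of the two corresponding nonnegative quantities for $\Hs$ and $\Pi_\alpha\Hn$.
\end{proof}

\begin{lemma}\label{elementary}
The cone $\Nh_\Gamma(X,Y)$ contains $(\cQ B,-\cP B)$ for $B\in\bY$, $(0,\xi)$ for $\xi\in\N_\bB(Y)$, and
$(\Pi_\alpha D,0)$ for $D\in\cT_\bB(Y)$.
\end{lemma}
\begin{proof}
The polynomial $(X',Y')\mapsto\ip{X'}{B-Y'B\T Y'}$ vanishes on $\Gamma$ by Lemma \ref{graph}, and its derivative
at $(X,Y)$ is $(\cQ B,-\cP B)$. This proves the first claim, and the second is clear. For the third, by
closedness it suffices to take $D=B-Y$ with $B\in\bB$. By Lemma \ref{moves}(a), $Y+\Pi_\alpha D\in\bB$ and
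$\ip{X}{\Pi_\alpha D}=0$. So for $(X',Y')\in\Gamma$,
\[
 \ip{X'-X}{\Pi_\alpha D}=\ip{X'}{\Pi_\alpha D}\le\ip{X'}{Y'-Y}\le\ip{X'-X}{Y'-Y},
\]
and the last term is of second order.
\end{proof}

Put $\cE_k:=\frac12(\cJ^{2k}+\cJ^{2k+1})$ for $k\ge1$. Explicitly,
\begin{equation}\label{Ek}
 \cE_kB=\tfrac12\,Y\big(C^{k-1}Y\T B+C^kB\T Y\big)C^k .
\end{equation}

\begin{lemma}\label{average}
Suppose that $\cP G+\cQ\Hn=0$. Then $u\,\cS(Y\T G)\,u=\Gh$, and there are $B_k\in\bY$ such that
\[
 \cQ B_k=G-\cE_kG\to G-Y\Gh\ \text{ weak}^*\quad\text{and}\quad -\cP B_k\to\Hn-Y\Hh\ \text{ in norm}.
\]
\end{lemma}
\begin{proof}
Let $g:=uY\T Gu$ and $h:=uY\T\Hn u$. Multiplying the equation by $uY\T$ on the left and by $u$ on the right
gives $Rg+gR+h-h\T=0$. Its symmetric part is $R\cS(g)+\cS(g)R=0$. By Lemma \ref{lyap}, $\cS(g)\alpha=0$, so
$\cS(g)=\Gh$. Since $C^k\to u$ strongly, \eqref{Ek} and Lemma \ref{facts}(a) show that $\cE_kG\to Y\Gh$ weak$^*$
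and $\cE_k\Hn\to Y\cS(h)$ in norm.

Write $1-\frac12(\lambda^{2k}+\lambda^{2k+1})=(1-\lambda)\pi_k(\lambda)$ with a polynomial $\pi_k$, and put
$B_k':=\pi_k(\cJ)G$. Then $\cQ B_k'=G-\cE_kG$, and by \eqref{commute},
\[
 -\cP B_k'=\pi_k(\cJ)\cQ\Hn=\Hn-\cE_k\Hn\to\Hn-Y\cS(h).
\]
By Lemma \ref{lyap} there are $A_k\in\bS(u)$ with $RA_k+A_kR\to\cS(h)-\Hh$. Since $\cQ(YA_k)=0$ and
$\cP(YA_k)=Y(RA_k+A_kR)$, the operators $B_k:=B_k'-YA_k$ have the stated properties.
\end{proof}

\begin{theorem}\label{regular}
Let $(X,Y)\in\Gamma$. Then $(G,H)\in\Nh_\Gamma(X,Y)$ if and only if \eqref{lin} and \eqref{sing} hold and
\begin{equation}\label{signs}
 G\in\cT_\bB(Y),\qquad \Hh\succeq0 .
\end{equation}
\end{theorem}
\begin{proof}
Write $F:=\cS(Y\T G)$. Let $(G,H)$ be a regular normal. Lemma \ref{eps} with $\varepsilon=0$ gives \eqref{lin},
\eqref{sing} and $\Pi_\alpha\Hn\in\N_\bB(Y)$. By Lemma \ref{graph},
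$(I-\alpha)Y\T\Hn(I-\alpha)=Y\T\Pi_\alpha\Hn\succeq0$, so $\Hh\succeq0$. Next let $v$ be a unit vector in the range
of $u_\delta$, and let $\rho$ be the functional $A\mapsto\ip{v}{Av}$. By Lemmas \ref{graph} and \ref{moves}(b),
the point $(X+\sqrt\delta\,Y_\delta\rho,\,Y_\delta)$ lies in $\Gamma$, within $2\sqrt\delta$ of $(X,Y)$. Therefore
\[
 \sqrt\delta\,\big(\ip{v}{Fv}-\delta\|G\|\big)-\delta\|H\|_*\le o(\sqrt\delta)
\]
uniformly in $v$. So Lemma \ref{tangent}(c) holds and $G\in\cT_\bB(Y)$.

Conversely, assume \eqref{lin}, \eqref{sing} and \eqref{signs}, and take $B_k$ from Lemma \ref{average}.
By Lemma \ref{flow}, $D_k:=\cE_kG=G-\cQ B_k$ lies in $\cT_\bB(Y)$. Also $Y\Hh+\Hs\in\N_\bB(Y)$. By
Lemma \ref{elementary},
\[
 \big(\cQ B_k+\Pi_\alpha D_k,\ -\cP B_k+Y\Hh+\Hs\big)\in\Nh_\Gamma(X,Y).
\]
The second component tends to $H$ in norm. Since the cone is norm closed, it remains to prove that
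$\|D_k-\Pi_\alpha D_k\|\to0$. From \eqref{Ek},
\[
 Y\alpha Y\T D_k=Y\alpha FC^k\quad{\rm and}\quad D_k\alpha=YC^kF\alpha+\tfrac12YC^{k-1}(I-C)Y\T G\alpha .
\]
As $\|C^{k-1}(I-C)\|\le1/k$, it suffices to show that $\|\alpha FC^k\|\to0$. Given $\eta>0$,
Lemma \ref{tangent} provides $c$ with $W:=\eta I+c(I-C)-F\succeq0$. By Lemma \ref{average}, $\alpha F\alpha=0$,
so $\alpha W\alpha=\eta\alpha$. Moreover $\alpha WC^k=\eta\alpha-\alpha FC^k$ and
$\limsup_k\|C^kWC^k\|\le\eta+\|F\|$. The inequality $\|\alpha WC^k\|^2\le\|\alpha W\alpha\|\,\|C^kWC^k\|$ now yields
\[
 \limsup_{k\to\infty}\|\alpha FC^k\|\le\eta+\sqrt{\eta(\eta+\|F\|)} .
\]
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{remark}\label{rem-regular}
If $1$ is not an accumulation point of the spectrum of $C$, then $u_\delta=u$ for small $\delta$. In this case
Lemmas \ref{tangent} and \ref{average} allow us to replace $G\in\cT_\bB(Y)$ by $\Gh\preceq0$, as in
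\cite[Theorem 3.1]{LP16}. On the other hand, the equality of the regular and proximal normal cones in
\cite[Proposition 3.1]{LP16} does not extend. In $\mathcal{B}(\ell^2)$ let $E_j$ be the $j$th coordinate
projection, $X=\sum_j2^{-j}E_j$ and $Y=I$. By Theorem \ref{regular}, $(0,-X^{1/2})$ is a regular normal. The point
$(X-2^{-j}E_j,\,I-2^{-j}E_j)\in\Gamma$ is at distance $2^{1-j}$, and its displacement pairs with this normal to
give $2^{-3j/2}$. So no quadratic upper bound holds.
\end{remark}

\subsection{Limiting normal cone}

Consider the summands of Lemma \ref{facts}(d). We call an index $i\ge1$ \emph{rigid} if the essential norm of
$Yz_i$, that is, its distance to the compact operators on $\mathbb{K}_i$, is less than one. Equivalently,
$u_\delta z_i$ has finite rank for some $\delta$. Every $i\ge1$ with $\dim\mathbb{K}_i<\infty$ is rigid.
The index $0$ is never called rigid.

Let $b\in\M z_i$ be a projection of finite rank, and regard the elements of $\bS(b)=\bS_*(b)$ as self-adjoint
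matrices acting on the range of $b$. Denote by $\cA(b)$ the closure of the set of pairs
$(S,N)\in\bS(b)\times\bS(b)$ for which some $(K,L)\in\cG(b)$ satisfies
\begin{equation}\label{model}
 SK=LN,\qquad S\preceq0\ \text{ on }\ker L,\qquad N\succeq0\ \text{ on }\ker K .
\end{equation}
In the real case, $\cA(b)$ is the limiting normal cone to the semidefinite complementarity set at the origin
\cite{DSY14}. The following theorem is our main result. It is proved in the Appendix.

\begin{theorem}\label{limiting}
Let $(X,Y)\in\Gamma$. Then $(G,H)\in\N_\Gamma(X,Y)$ if and only if \eqref{lin} and \eqref{sing} hold and
\begin{equation}\label{rigid}
 (\Gh z_i,\Hh z_i)\in\cA(\beta z_i)\quad\text{for every rigid index }i .
\end{equation}
Moreover, every limiting normal is the weak$^*$ limit of a sequence of regular normals at points of $\Gamma$
converging to $(X,Y)$.
\end{theorem}

\begin{remark}
For real $m\times n$ matrices with $m\le n$, there is one summand, it is rigid, and $\Hs=0$. In coordinates where
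$X$ and $Y$ are diagonal with nonnegative entries $x_i$ and $y_i$, equation \eqref{lin} reads
\[
 (x_i+x_j)G_{ij}+H_{ij}=y_iy_jH_{ji}\ \ (j\le m),\qquad x_iG_{ij}+H_{ij}=0\ \ (j>m).
\]
These are the linear conditions of \cite[Theorem 3.2]{LP16}, together with the symmetry of $H_{\beta\beta}$.
The union over $Q$ and $\Xi_1$ in that theorem corresponds to \eqref{rigid}: the matrix $Q$ diagonalizes $K+L$,
and $\Xi_1$ records limits of ratios of its eigenvalues. In this comparison, the sign condition on
$G_{\beta\beta}$ in \cite{LP16} is read for the symmetric part. Our proof does not use the matrix theorem.
\end{remark}

\begin{corollary}\label{operators}
Let $(X,Y)\in\Gamma$.
\begin{itemize}
\item[(a)] Let $\bX$ be the space of nuclear operators from $\mathbb{H}_2$ to $\mathbb{H}_1$. If $Y$ has essential
norm less than one, then $(G,H)\in\N_\Gamma(X,Y)$ if and only if $H$ is nuclear, \eqref{lin} holds and
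$(\Gh,\Hh)\in\cA(\beta)$. If $Y$ has essential norm one, then $\N_\Gamma(X,Y)$ is the convex cone defined by
\eqref{lin} and \eqref{sing}.
\item[(b)] If $\M$ has no minimal projection, then $\N_\Gamma(X,Y)$ is defined by \eqref{lin} and \eqref{sing}.
This covers $L^1(\Omega;\mathbb{R}^{m\times n})$ with Lebesgue measure and the algebras of types II and III.
\end{itemize}
\end{corollary}
\begin{proof}
Only the nuclearity of $H$ in (a) needs an argument. In that case $u$ has finite rank and $C^k\to u$ in norm.
By Lemma \ref{graph}, $\Hs=\Hs C^k\to\Hs u=0$.
\end{proof}

\begin{example}\label{example}
With $E_j$ as in Remark \ref{rem-regular}, let $X=\sum_{j\ge2}2^{-j}E_j$ and $Y=I$, so that $\beta=E_1$. Consider
$(G,H)=(aE_1,cE_1)$ with $a,c\in\mathbb{R}$. For every leading $n\times n$ truncation, this pair is a limiting
normal if and only if $ac=0$ or $a<0<c$. The same holds in $\ell^1$, that is, for the algebra of diagonal
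operators, where all indices $i\ge1$ are rigid. In the space of nuclear operators on $\ell^2$, the pair is a
limiting normal for \emph{all} $a$ and $c$.
\end{example}

We finish with two consequences. Recall that the generalized Hessian of $\|\cdot\|_*$ at $(X,Y)$ maps $W$ to
$\{G\,|\,(G,-W)\in\N_\Gamma(X,Y)\}$. In finite dimensions, the generalized Hessian of a convex function is positive
semidefinite \cite[Theorem 2.1]{PR98}. Part (b) below determines when this remains true on $\bX$.

\begin{corollary}
Let $(X,Y)\in\Gamma$.
\begin{itemize}
\item[(a)] The cone $\N_\Gamma(X,Y)$ is convex if and only if $\beta z_i=0$ for every rigid $i$.
\item[(b)] One has $\ip{H}{G}\le0$ for all $(G,H)\in\N_\Gamma(X,Y)$ with $H\in\bX$ if and only if $\beta z_i=0$
for every $i\ge0$ that is not rigid.
\end{itemize}
\end{corollary}
\begin{proof}
First, $\ip{N}{S}\le0$ on $\cA(b)$. Indeed, in a basis where $K={\rm Diag}(k)$ and $L={\rm Diag}(l)$,
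\eqref{model} gives $S_{ij}k_j=l_iN_{ij}$. By self-adjointness, each entry outside the block $\ker K\cap\ker L$
then contributes a nonpositive term, and on that block $S\preceq0\preceq N$. Note also that every pair
$(YS,YN)$ with $S\in\bS(\beta)$ and $N\in\bS_*(\beta)$ satisfies \eqref{lin} and \eqref{sing}.

(a) Conditions \eqref{lin} and \eqref{sing} define a convex cone, which proves sufficiency. If $i$ is rigid and
$b=\beta z_i\ne0$, then $\cA(b)$ contains $(b,0)$ and $(0,b)$, as the choices $(K,L)=(0,-b)$ and $(b,0)$ show.
It does not contain their sum.

(b) By Lemma \ref{flow} and the monotonicity of the subdifferential, $\ip{\cP B}{\cQ B}\ge0$ for all $B$.
For a limiting normal with $H\in\bX$, Lemma \ref{average} therefore gives
\[
 \ip{H}{G}-\ip{\Hh}{\Gh}=\ip{H-Y\Hh}{G-Y\Gh}=-\lim_{k\to\infty}\ip{\cP B_k}{\cQ B_k}\le0 .
\]
If $\beta$ lies in the rigid summands, then $\ip{\Hh}{\Gh}=\sum_i\ip{\Hh z_i}{\Gh z_i}\le0$. Otherwise, let
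$b=\beta z_i\ne0$ with $i$ not rigid, and let $N\succeq0$ have support $b$. Then $(Yb,YN)$ is a limiting normal
and $\ip{YN}{Yb}>0$.
\end{proof}

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

The following lemma supplies the regular normals used in the summands that are not rigid.

\begin{lemma}\label{twoscale}
Let $(X,Y)\in\Gamma$ and let $b\le\beta(X,Y)$ be a projection. Let $s,S\in\bS(b)$ satisfy $s^2=b$ and $sS=Ss$,
and let $N\in\bS_*(b)$. For every $\eta>0$ there is a point $(X',Y')\in\Gamma$ within $\eta$ of $(X,Y)$, with
$Y'-Y=(Y'-Y)b$, such that $\Nh_\Gamma(X',Y')$ contains a pair within $\eta$ of
\[
 \big(Y(S-sS),\ Y(N+\cS(sN))\big).
\]
\end{lemma}
\begin{proof}
Consider the projections $e:=(b+s)/2$ and $f:=(b-s)/2$. The elements $S':=S-sS$ and $N':=N+\cS(sN)$ satisfy
$S'=fS'f$ and $fN'f=0$. Let $\kappa\succeq0$ in $\M_*$ have support $e$. By Lemma \ref{lyap}, choose $A\in\bS(b)$
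with $\|\kappa A+A\kappa-N'\|_*<\eta/2$. For $0<t\le1$, apply Lemma \ref{moves}(c) with $(K,L)=(t\kappa,-t^2f)$,
and put $B:=Y\big(S'/(2t^2)-A/t\big)$. By \eqref{slice},
\[
 \cQ'B=YS'+O(t)\quad{\rm and}\quad -\cP'B=Y(\kappa A+A\kappa).
\]
This pair is a regular normal at $(X',Y')$ by Lemma \ref{elementary}. It remains to take $t$ small.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{limiting}.}
For a central projection $z$ we have $\|X\|_*=\|Xz\|_*+\|X(I-z)\|_*$ and $\|Y\|=\max\{\|Yz\|,\|Y(I-z)\|\}$.
So $\Gamma$ is the product of the graphs $\Gamma z$ and $\Gamma(I-z)$ belonging to $\M z$ and $\M(I-z)$.
An $\varepsilon$-normal to $\Gamma$ restricts to an $\varepsilon$-normal to $\Gamma z$, and a regular normal to
$\Gamma z$ extends by zero to a regular normal to $\Gamma$.

\medskip
\noindent
``$\Longrightarrow$''. Let $(G_k,H_k)$ be $\varepsilon_k$-normals at $(X_k,Y_k)\to(X,Y)$, with $\varepsilon_k\to0$
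and $(G_k,H_k)\to(G,H)$ weak$^*$. This sequence is bounded. A subscript $k$ on $\cP,\cQ,C,R$ refers to the point
$(X_k,Y_k)$. For each $B\in\bY$, we have $\cP_kB\to\cP B$ and $\cQ_kB\to\cQ B$ in norm. By Lemma \ref{eps},
\[
 \ip{\cP G+\cQ H}{B}=\lim_{k\to\infty}\big(\ip{\cP_kB}{G_k}+\ip{H_k}{\cQ_kB}\big)=0,
\]
which is \eqref{lin}. By Lemma \ref{facts}(b), $H_k^{\rm s}\to\Hs$ weak$^*$. Lemma \ref{eps} then gives
\[
 \|\Hs\|_*\le\liminf_{k\to\infty}\|H_k^{\rm s}\|_*\le\lim_{k\to\infty}\ip{H_k^{\rm s}}{Y_k}=\ip{\Hs}{Y},
\]
which is \eqref{sing}.

To prove \eqref{rigid}, fix a rigid $i$ and restrict to its summand, so that $\M=\mathcal{B}(\mathbb{K}_i)$.
There is $\theta\in(0,1/2)$ such that the spectrum of $C+R$ meets $[1-2\theta,1+2\theta]$ at most in the point $1$.
The corresponding spectral projection is $\beta$, and it has finite rank. Let $b_k$ be the spectral projection of
$C_k+R_k$ for $[1-\theta,1+\theta]$. Then $b_k\to\beta$ in norm. So for large $k$ there are unitary $O_k\in\M$
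with $O_k\to I$ in norm and $b_k=O_k\beta O_k\T$. Since $C_kR_k=R_kC_k=R_k$, the projection $b_k$ commutes with
$C_k$ and $R_k$. Therefore
\[
 (K_k,L_k):=\big(R_kb_k,\ (C_k^{1/2}-I)b_k\big)\in\cG(b_k)\quad{\rm and}\quad(K_k,L_k)\to(0,0).
\]
Put $\overline Y_k:=Y_k(I+L_k)^{-1}$ and $\overline X_k:=\overline Y_k(R_k-K_k)$. Then $\overline Y_k\to Y$ and
$\overline Y_k\T\overline Y_k=C_k(I-b_k)+b_k$. By Lemma \ref{graph}, $(\overline X_k,\overline Y_k)\in\Gamma$, and
$b_k\le\beta(\overline X_k,\overline Y_k)$. By Lemma \ref{moves}(c), the affine isometry
\[
 (K,L)\mapsto\big(\overline X_k+\overline Y_kO_kKO_k\T,\ \overline Y_k(I+O_kLO_k\T)\big)
\]
maps $\{(K,L)\in\cG(\beta)\,|\,\|L\|\le1\}$ into $\Gamma$. It sends $(O_k\T K_kO_k,O_k\T L_kO_k)$ to $(X_k,Y_k)$,
because $L_kR_k=0$. Hence
\[
 \big(\beta O_k\T\cS(\overline Y_k\T G_k)O_k\beta,\ \ \beta O_k\T\cS(\overline Y_k\T H_k)O_k\beta\big)
\]
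is an $\varepsilon_k$-normal to $\cG(\beta)$ at a point tending to the origin. These pairs lie in a fixed finite
dimensional space, and they converge to $(\Gh,\Hh)$ since $\Hs\beta=0$ and $(\Hs)\T Y\beta=0$. In finite dimensions,
a limit of $\varepsilon_k$-normals to a closed set is a limit of regular normals \cite[Theorem 1.6]{Mordu06}.

It thus suffices to check \eqref{model} for a regular normal $(S,N)$ to $\cG(\beta)$ at a point $(K,L)$.
For $W\in\beta\M\beta$, the curve $(e^{tW}Ke^{tW\T},\,e^{-tW\T}Le^{-tW})$ stays in $\cG(\beta)$. Its velocity is
orthogonal to $(S,N)$, so ${\rm Re}\,{\rm tr}((KS-NL)W)=0$ for all $W$. This gives $SK=LN$. We may also add to $K$
any positive semidefinite matrix supported on $\ker L$, or subtract from $L$ any such matrix supported on $\ker K$.
This gives the two sign conditions, and \eqref{rigid} follows.

\medskip
\noindent
``$\Longleftarrow$''. Assume \eqref{lin}, \eqref{sing} and \eqref{rigid}. We first treat one summand.

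\medskip
\noindent
\emph{Claim. Let $z=z_i$ with $i\ge0$, and let $\delta_k\in(0,1]$ tend to $0$. There are $(X_k,Y_k)\in\Gamma z$ and
$(G_k,H_k)\in\Nh_{\Gamma z}(X_k,Y_k)$ such that $(G_k,H_k)\to(Y\Gh z,Y\Hh z)$ weak$^*$ and}
\begin{subequations}
\begin{gather}
 \|X_k-Xz\|_*+\|Y_k-Yz\|\le\delta_k,\qquad \ip{\Hs}{Y_k-Yz}=0,\label{claim1}\\
 \|G_k\|\le2\|\Gh z\|+\delta_k,\qquad \|H_k\|_*\le2\|\Hh z\|_*+\delta_k .\label{claim2}
\end{gather}
\end{subequations}
To prove the claim we work in $\M z$ and drop $z$ from the notation. Condition \eqref{sing} passes to the summand.

\medskip
\noindent
{\bf Case 1:} $i$ is rigid. By \eqref{rigid}, there is a pair $(S,N)$ within $\delta_k$ of $(\Gh,\Hh)$ that satisfies
\eqref{model} for some $(K,L)\in\cG(\beta)$. Since \eqref{model} is invariant under positive scaling of $(K,L)$,
we may assume $\|K\|_*+\|L\|\le\delta_k$. Put
\[
 (X_k,Y_k):=(X+YK,\,Y(I+L))\quad{\rm and}\quad(G_k,H_k):=(YS,YN).
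\]
We have $SK=LN$, $KS=NL$ and $LNL=SKL=0$. By \eqref{slice}, $(G_k,H_k)$ satisfies \eqref{lin} at $(X_k,Y_k)$.
The projection $\beta':=\beta(X_k,Y_k)$ has range $\ker K\cap\ker L$ inside the range of $\beta$. The blocks of
$(G_k,H_k)$ at this point are $\beta'S\beta'\preceq0$ and $\beta'N\beta'\succeq0$. Also, $1$ is not an accumulation
point of the spectrum of $Y_k\T Y_k$. By Theorem \ref{regular} and Remark \ref{rem-regular}, $(G_k,H_k)$ is a regular
normal. Finally $\ip{\Hs}{YL}=0$ because $\Hs\beta=0$. The other requirements are clear.

\medskip

In the remaining two cases we construct points $(\overline X_k,\overline Y_k)\in\Gamma$ within $\delta_k/2$ of
$(X,Y)$, projections $b_k\le\beta(\overline X_k,\overline Y_k)$, and elements $s_k,S_k\in\bS(b_k)$ and
$N_k\in\bS_*(b_k)$ such that
\begin{equation}\label{data}
\begin{gathered}
 s_k^2=b_k,\quad s_kS_k=S_ks_k,\quad \|S_k\|\le\|\Gh\|,\quad \|N_k\|_*\le\|\Hh\|_*,\\
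 \Hs b_k=0,\quad \ip{\Hs}{\overline Y_k-Y}=0,\quad N_k\to\Hh\ \text{in norm},\\
 S_k\to\Gh,\quad s_k\to0\quad{\rm and}\quad s_kS_k\to0\quad\text{weak}^* .
\end{gathered}
\end{equation}
These data suffice. Indeed, \eqref{data} and Lemma \ref{facts}(a) give $S_k-s_kS_k\to\Gh$ and
$N_k+\cS(s_kN_k)\to\Hh$ weak$^*$. So Lemma \ref{twoscale}, applied at $(\overline X_k,\overline Y_k)$ with
$\eta=\delta_k/2$, yields the claim.

\medskip
\noindent
{\bf Case 2:} $i=0$. Take $(\overline X_k,\overline Y_k)=(X,Y)$. By Lemma \ref{facts}(c), choose $b_k\uparrow\beta$
with $\Hs b_k=0$, and put $S_k:=b_k\Gh b_k$ and $N_k:=b_k\Hh b_k$. Only $s_k$ remains to be found.

Fix $k$ and take a maximal commuting family of projections in $b_k\M b_k$ that contains the spectral projections
of $S_k$ in this algebra. It is a complete Boolean algebra. It has no atom, since an atom would have a proper
nonzero subprojection in $\M$, and this subprojection would commute with the whole family. A functional
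$\kappa\succeq0$ in $\M_*$ with support $b_k$ defines a nonatomic measure on the family. Repeated halving gives
Rademacher elements $r_j\in\bS(b_k)$ that commute with $S_k$ and satisfy $r_j^2=b_k$ and $\ip{\kappa}{r_jr_l}=0$
for $j\ne l$. By Bessel's inequality, $\ip{\kappa}{A\T r_j}\to0$ for every $A\in\M$. Hence every weak$^*$ cluster
point $r$ of $(r_j)$ satisfies $\ip{\kappa}{r\T r}=0$, so $r=rb_k=0$. Thus $r_j\to0$ and $r_jS_k\to0$ weak$^*$ as
$j\to\infty$. The weak$^*$ topology is metrizable on bounded subsets of $\M$, because $\M_*$ is separable.
Taking $s_k:=r_j$ with $j=j(k)$ large enough gives \eqref{data}.

\medskip
\noindent
{\bf Case 3:} $i\ge1$ is not rigid. Choose projections $c_k\uparrow\beta$ of finite rank and an orthonormal basis
$(v_j)$ of $\mathbb{K}_i$. Fix $k$ and let $\delta:=\delta_k/4$. The range of $u_\delta-c_k$ is infinite dimensional
and contains the range of the nuclear operator $R$. So it has an orthonormal basis of eigenvectors of $R$, and the
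eigenvalues are summable. Let $c_k'$ be the projection onto the span of ${\rm rank}\,c_k$ of these eigenvectors.
By taking them far enough along the basis, we ensure that
\[
 \|Rc_k'\|_*\le\delta\quad{\rm and}\quad \|c_k'v_j\|\le1/k\ \ (j\le k).
\]
Let $w_k$ be a partial isometry with $w_k\T w_k=c_k$ and $w_kw_k\T=c_k'$. With $Y_\delta$ from Lemma \ref{moves}(b), put
\begin{gather*}
 \overline Y_k:=Y_\delta,\qquad \overline X_k:=Y_\delta R(I-c_k'),\qquad b_k:=c_k+c_k',\\
 s_k:=w_k+w_k\T,\qquad S_k:=c_k\Gh c_k+w_k\Gh w_k\T,\qquad N_k:=c_k\Hh c_k .
\end{gather*}
By Lemmas \ref{graph} and \ref{moves}(b), $(\overline X_k,\overline Y_k)$ lies in $\Gamma$ within $2\delta$ of $(X,Y)$,
and $\ip{\Hs}{\overline Y_k-Y}=0$. Since $b_k\le u_\delta$ and $R(I-c_k')b_k=0$, we have
$b_k\le\beta(\overline X_k,\overline Y_k)$. Since $b_k$ has finite rank, $\Hs b_k=0$. From $c_kc_k'=0$ we obtain
$s_k^2=b_k$, $\|S_k\|\le\|\Gh\|$ and
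\[
 s_kS_k=w_k\Gh c_k+c_k\Gh w_k\T=S_ks_k .
\]
Finally $c_k'\to0$ strongly, so $w_k\T=w_k\T c_k'\to0$ strongly. This gives the weak$^*$ limits in \eqref{data},
and the claim is proved.

\medskip

We now assemble the summands. Take $B_k$ from Lemma \ref{average} and put $\eta_k:=1/(k+k\|B_k\|)$. Apply the claim to
each $z_i$ with $\delta_k=2^{-i-1}\eta_k$, and denote the results by $X_{k,i},Y_{k,i},G_{k,i},H_{k,i}$. Define
\[
 (X_k,Y_k):=(X,Y)+\sum_{i\le k}(X_{k,i}-Xz_i,\,Y_{k,i}-Yz_i),\qquad (G_k,H_k):=\sum_{i\le k}(G_{k,i},H_{k,i}).
\]
Then $(X_k,Y_k)$ lies in $\Gamma$ within $\eta_k$ of $(X,Y)$, and $(G_k,H_k)\in\Nh_\Gamma(X_k,Y_k)$. For
$\xi\in\M_*$ we have $\xi=\sum_i\xi z_i$ and $\sum_i\|\xi z_i\|_*=\|\xi\|_*$. Hence \eqref{claim2} and dominated
convergence give $(G_k,H_k)\to(Y\Gh,Y\Hh)$ weak$^*$. By \eqref{claim1} and \eqref{sing},
$\ip{\Hs}{Y_k}=\|\Hs\|_*$, so $\Hs\in\N_\bB(Y_k)$. With $\cP_k,\cQ_k$ taken at $(X_k,Y_k)$,
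Lemma \ref{elementary} shows that
\begin{equation}\label{final}
 \big(G_k+\cQ_kB_k,\ H_k-\cP_kB_k+\Hs\big)\in\Nh_\Gamma(X_k,Y_k).
\end{equation}
Since $\eta_k\|B_k\|\to0$, the differences $(\cQ_k-\cQ)B_k$ and $(\cP_k-\cP)B_k$ tend to $0$ in norm. By
Lemma \ref{average}, the pairs in \eqref{final} converge weak$^*$ to
\[
 \big(Y\Gh+G-Y\Gh,\ Y\Hh+\Hn-Y\Hh+\Hs\big)=(G,H).
\]
This proves the converse and the last assertion of the theorem. \hfill$\Box$

\end{document}
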